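# Dyadic Decision Trees with Shared Subtrees: How Much Smoothness Can Axis-Orthogonal Splits Exploit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dyadic decision trees (DDTs) of Scott and Nowak are nearly minimax optimal when the Bayes decision boundary has smoothness $\gamma\le1$. Their axis-orthogonal splits have been regarded as an obstacle to going further. This paper asks what happens if the splits are kept but identical subtrees are charged for only once. For every dimension $d\ge2$ and every $\gamma$, we find the exact exponent of the number of distinct subtrees needed to approximate a boundary, and the exact rate exponent of the corresponding penalized classifiers. These classifiers are nearly minimax optimal if and only if $\gamma\le2-1/d$. Further smoothness is useless when $d\le7$. When $d\ge8$ it helps again, but only for trees that refine the coordinates at unequal speeds. As $d\to\infty$, the greatest effective smoothness tends to $1+2/\sqrt3$.

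## I. Introduction

Decision trees are usually charged for their leaves. A node of a dyadic decision tree, however, records only which coordinate is to be halved. It does not record where its cell lies, so one subtree can serve in many places. A tree that follows a smooth boundary has reason to repeat itself, because small pieces of a smooth surface look alike.

Scott and Nowak [1] show that DDTs adapt to boundary smoothness $\gamma\le1$. For smoother boundaries they suggest oblique splits or polynomial leaves. We keep their classifiers and change only the measure of complexity, to the number of *distinct* subtrees. Three phenomena appear.

**Optimality Beyond Lipschitz Boundaries:** DDTs adaptively attain the minimax rate, up to logarithms, for all $\gamma\le2-1/d$.

**Saturation:** This threshold is sharp. Approximating a smooth boundary to accuracy $\epsilon$ takes, in the worst case, about $\epsilon^{-2/3}$ distinct subtrees in the plane and $\epsilon^{-6/5}$ in three dimensions, however many derivatives it has.

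**A Transition in Dimension Eight:** For $\gamma\ge1$ and $d\le7$, cycling through the coordinates gives the best exponent. For $d\ge8$ and $\gamma\ge3$ it is polynomially suboptimal, even though the smoothness is isotropic.

The main difficulty is the lower bound, since a tree may choose a different splitting order on each branch. We construct a random boundary and bound, for every cell shape, the probability that two cells can share a subtree. We then show that every splitting order passes through a shape for which this probability is small.

Section II defines the complexity measure, and Section III derives penalties from it. Section IV states the approximation theorem, and Section V the resulting rates. Sections VI and VII discuss computation and open points. All proofs are in Section VIII.

### A. Notation

Let $d\ge2$ and $k=d-1$. We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. The risk, empirical risk and Bayes risk are $R$, $\widehat R_n$ and $R^*$. The Bayes classifier is $f^*$, and $\lambda$ is Lebesgue measure.

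As in [1], $\Sigma(\gamma,c_1)$ consists of the functions $g:[0,1]^k\to[0,1]$ that differ at each $y'$ from their Taylor polynomial of degree $\lceil\gamma\rceil-1$ at each $y$ by at most $c_1|y-y'|^\gamma$. This set is bounded in the corresponding Hölder space $C^\gamma$. Put $G_g=\{x:x^d\ge g(x^1,\dots,x^k)\}$.

Fix $c_1>0$ and $c_0,c_2\ge1$. The class $\mathcal D(\gamma)$ contains the distributions with $\mathbb P_X\le c_0\lambda$ whose Bayes set is $G_g$ for some $g\in\Sigma(\gamma,c_1)$. Its subclass $\mathcal D(\gamma,1)$ also satisfies the low noise condition

$$\mathbb P_X(f\ne f^*)\le c_2(R(f)-R^*)\quad\text{for all classifiers }f.\tag{1}$$

We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a constant times a power of $\log(1/\epsilon)$ or $\log n$.

### B. Rates for Smooth Boundaries

No rule converges faster than $n^{-\gamma/(\gamma+k)}$ uniformly over $\mathcal D(\gamma,1)$, and hence over $\mathcal D(\gamma)$ (see [2], [3] and [1, Theorem 4]). Matching upper bounds for empirical risk minimizers are given in [2]–[4]. Tree methods have reached $\gamma>1$ by placing lines or polynomials in their leaves [5]–[7]. The recent analysis of optimal axis-orthogonal trees in [8] measures complexity by leaves.

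Thus the minimax rates themselves are known. Our subject is how much of them a plain DDT can deliver.

### C. Decision Diagrams

Merging identical subtrees produces a decision diagram [9]. Counting subfunctions is the classical way to bound the size of such a diagram [10], and both of our bounds follow that principle. Diagrams have been used for learning [11], [12] and for compressing quadtrees and octrees [13], [14]. The large savings measured in [14] are the closest precedent for our question. Approximating a halfspace by merging nearby states of a branching program is also a known idea [15].

To our knowledge, the approximation exponent for smooth boundaries has not been determined before, even in the plane.

## II. Dyadic Decision Trees with Shared Subtrees

A DDT is a finite binary tree whose internal nodes carry a coordinate and whose leaves carry a label. The root represents $[0,1]^d$, and each internal node halves its cell along its coordinate. The tree is *cyclic* if every branch uses the coordinates in the order $1,\dots,d,1,\dots$.

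The subtree at a node consists of that node and all its descendants. Let $\|T\|$ be the number of different subtrees of $T$, compared as labeled ordered trees without reference to their cells.

A tree with $\|T\|=N$ can be specified by listing its subtrees, children before parents. Each entry is a label, or a coordinate together with two positions in the list. There are at most $(2dN^2)^N$ such lists, so

$$[\![T]\!]=\|T\|\log_2(4d\|T\|^2)\qquad\text{satisfies}\qquad\sum_T2^{-[\![T]\!]}\le1.\tag{2}$$

## III. Risk Bounds

Put $\ell(T)=([\![T]\!]\log2+\log 2n)/n$ and $\ell(S,T)=\ell(S)+\ell(T)$. Let $\pi(S,T)$ be the probability that $S$ and $T$ disagree, and $\hat\pi(S,T)$ its empirical version.

Under (1), a penalty proportional to $\ell(T)$ suffices. Without (1) we need the principle behind the spatially adaptive penalty of [1]: complexity is cheap when it affects little probability mass. Shared subtrees prevent a decomposition over leaves, so we use chaining, as in [16]. Define

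$$\Phi_n(T)=\min\sum_{j=1}^J\Big(\sqrt{2\hat\pi(T_{j-1},T_j)\,\ell(T_{j-1},T_j)}+3\ell(T_{j-1},T_j)\Big).$$

The minimum is over all $J\ge1$ and all sequences of DDTs leading from the single leaf $T_0\equiv0$ to $T_J=T$. Our two rules minimize over all DDTs:

$$\widehat T_n=\arg\min_T\ \widehat R_n(T)+\Phi_n(T),\qquad \widetilde T_n=\arg\min_T\ \widehat R_n(T)+(c_2+1)\ell(T).$$

Both penalties are at least $\|T\|/n$, so minimizers exist.

**Theorem 1** *With probability at least $1-2/n$, all DDTs $S,T$ satisfy $\hat\pi(S,T)\le2\pi(S,T)+2\ell(S,T)$ and*

$$R(\widehat T_n)\le R(T)+2\Phi_n(T).$$

*If (1) holds, then on the same event*

$$R(\widetilde T_n)-R^*\le3(R(T)-R^*)+4(c_2+1)\ell(T).$$

## IV. Approximation of Smooth Boundaries

The *error* of $T$ for $g$ is $\lambda(\{T=1\}\,\Delta\,G_g)$. Let $N(\epsilon)$ be the least $N$ such that every $g\in\Sigma(\gamma,c_1)$ admits a DDT with error at most $\epsilon$ and $\|T\|\le N$.

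Two counts suggest the basic exponent. About $h^{-k}$ cubes of side $h$ meet the boundary. A hyperplane can cross such a cube in about $(h/\epsilon)^d$ ways that are distinguishable at accuracy $\epsilon$. When these counts agree, both equal $\epsilon^{-\rho_0}$, where

$$\rho_0=\frac{d(d-1)}{2d-1}=\frac{k}{2-1/d}<\frac d2-\frac14.$$

Elongated cells can sometimes do better. For $\gamma\le2$ set $\rho=\max(k/\gamma,\rho_0)$. For $\gamma>2$ put $\theta=\min(\gamma-2,1)$ and set

$$\rho=\min\Big\{\rho_0,\ \min_{p+q=d,\ 1\le q<p}\Big[\frac d2-(p-q)\max(r_q,r_q')\Big]\Big\},\tag{3}$$

where $p,q$ are integers and

$$r_q=\frac{q}{2(2p-q+2q/\theta)},\qquad r_q'=\frac{w}{2(2p-w)},\qquad w=\frac{1+q\theta}{1+\theta}.$$

**Theorem 2** *For every $d\ge2$ and $\gamma>0$, as $\epsilon\to0$,*

$$\epsilon^{-\rho+o(1)}\le N(\epsilon)\lesssim\epsilon^{-\rho}\log^{1+\rho}(1/\epsilon).$$

*If $\gamma\ge1$ and only cyclic DDTs are allowed, the same holds with $\max(k/\gamma,\rho_0)$ in place of $\rho$.*

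The metric entropy of the class has order $\epsilon^{-k/\gamma}$. We may therefore regard $k/\rho$ as the effective smoothness available to DDTs.

**Corollary 1**

1. *If $\gamma\le2-1/d$, then $\rho=k/\gamma$. Otherwise $\rho>k/\gamma$.*
2. *If $d\le7$, then $\rho=\rho_0$ for all $\gamma\ge2-1/d$.*
3. *If $d\ge8$ and $\gamma\ge3$, then $\rho<\rho_0$ and $\rho$ does not depend on $\gamma$. In this range $k/\rho\to1+2/\sqrt3$ as $d\to\infty$.*

For $\gamma\ge3$ the exponents of $1/\epsilon$ compare as follows.

| $d$ | 2 | 3 | 7 | 8 | $d\to\infty$ |
|---|---|---|---|---|---|
| Leaves of the trees in [1] | 1 | 2 | 6 | 7 | $\sim d$ |
| Distinct subtrees, cyclic DDTs | 2/3 | 6/5 | 42/13 | 56/15 | $\sim d/2$ |
| Distinct subtrees, all DDTs | 2/3 | 6/5 | 42/13 | 26/7 | $\sim(2\sqrt3-3)d$ |

## V. Adaptive Rates

**Theorem 3** *For every $d\ge2$ and $\gamma>0$,*

$$n^{-\frac1{1+\rho}-o(1)}\le\sup_{\mathcal D(\gamma,1)}\big[\mathbb E R(\widetilde T_n)-R^*\big]\lessapprox n^{-\frac1{1+\rho}}.$$

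*If $d\ge3$, the same bounds hold for $\widehat T_n$ over $\mathcal D(\gamma)$.*

Neither rule uses $\gamma$, $c_0$ or $c_1$. By Corollary 1, their rate matches $n^{-\gamma/(\gamma+k)}$ up to logarithms exactly when $\gamma\le2-1/d$. For example, when $d=3$ and $\gamma=5/3$, the rate is the minimax rate $n^{-5/11}$. The guarantee in [1] is $n^{-1/3}$.

## VI. Computational Considerations

A DDT can be stored in $\|T\|$ nodes and evaluated without unfolding it. At each node one reads the next binary digit of the indicated coordinate. The trees constructed for Theorem 2 need $O(\log(1/\epsilon))$ such steps.

Our penalties are not additive over leaves, so the dynamic program used in [1] does not apply. We claim no efficient algorithm for either rule. The lower bound in Theorem 2 concerns representation alone, so it applies to every method of building or compressing a DDT.

## VII. Conclusions

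The limit $\gamma=1$ for DDTs comes from counting leaves. When repeated subtrees are counted once, the same splits remain optimal up to $\gamma=2-1/d$. Beyond that point the cost of remembering the local position and slope of the boundary dominates, and (3) gives that cost exactly at the level of exponents.

We have not determined the subpolynomial factors in Theorem 2. It also remains open whether the penalties can be minimized efficiently, even approximately.

## VIII. Proofs

In the proof of Theorem 2 we take $\epsilon=2^{-L}$. For $t\in[0,2]^k$ write $\tau=\min_jt_j$. When $\tau\le1$ and $0\le s\le1$, define

$$E_s(t)=1-\max(s,\tau)+\sum_{j=1}^k\big[\min(t_j,s)+(1-s-t_j)_+\big].$$

The numbers $r_q,r'_q$ solve two balance equations. With $u=\frac12-r_q$, $b=2r_q/\theta$ and $U=\frac12+r'_q$,

$$pu+q(1-u)=p(1-u)+qb=\tfrac d2-(p-q)r_q,\tag{4}$$

$$pU+\tfrac{q-1}{1+\theta}U=qU+p(1-U)=\tfrac d2-(p-q)r'_q.\tag{5}$$

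Since $w\le q<p$, we have $b\le u\le\frac12\le U\le1$.

### A. Proof of Theorem 1

Fix $S,T$ and abbreviate $\ell=\ell(S,T)$. The difference of their losses lies in $[-1,1]$ and has second moment $\pi$. By Bernstein's inequality and Okamoto's inequalities [1, Lemma 4], outside an event of probability $4e^{-n\ell}$,

$$|(R-\widehat R_n)(T)-(R-\widehat R_n)(S)|\le\sqrt{2\pi\ell}+\ell,\qquad|\sqrt\pi-\sqrt{\hat\pi}|\le\sqrt\ell.$$

The first bound is then at most $\sqrt{2\hat\pi\ell}+3\ell$. By (2), the exceptional probabilities sum to at most $1/n^2$. Summing along a chain shows that $(R-\widehat R_n)(T)$ is within $\Phi_n(T)$ of a number independent of $T$. This proves the first two claims.

Under (1), let $\mathcal E=R(T)-R^*$. Bernstein's inequality and (2) give, with probability at least $1-1/n$ and for all $T$,

$$|\widehat R_n(T)-\widehat R_n(f^*)-\mathcal E|\le\sqrt{2c_2\mathcal E\ell(T)}+\ell(T)\le\tfrac12\mathcal E+(c_2+1)\ell(T).$$

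Apply this to $T$ and to $\widetilde T_n$. ■

### B. Proof of Theorem 2: Upper Bound

If $\gamma<1$, split the first $k$ coordinates to side $\asymp\epsilon^{1/\gamma}$, and then locate the boundary by bisection in $x^d$. This gives error $O(\epsilon)$ with $O(L\epsilon^{-k/\gamma})$ nodes.

Now let $\gamma\ge1$ and $t\in[0,1]^k$. Consider the dyadic cells with given sides $h_j\asymp\epsilon^{t_j}$ for $j\le k$ and $h_d\asymp\epsilon^\tau$ that meet the graph of $g$. The *profile* of such a cell, with lower corner $(a,a_d)$, is the function $y\mapsto g(a+y)-a_d$ on $\prod_{j\le k}[0,h_j]$. Call $s$ *admissible* if one of the following holds:

- $s=1$;
- $s=0$ and $\min(\gamma,2)\tau\ge1$;
- $\gamma>2$ and $\max\{2\tau+\theta s,\ (1+\theta)\tau+s\}\ge1$.

**Lemma 1** *If $s$ is admissible, these cells fall into $O(\epsilon^{-E_s(t)})$ classes, within each of which the profiles differ uniformly by $O(\epsilon)$.*

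*Proof:* Put $\delta=\epsilon^s$. Divide the corners $a$ into $O(\epsilon^{-\sum\min(t_j,s)})$ groups of diameter $O(\delta)$, and fix a member $a^0$ of each.

Within a group, $g(a+y)-g(a^0+y)$ is within $O(\epsilon)$ of an affine function with coefficients $O(\delta)$. If $s=1$, use the zero function. In the second case the Taylor remainder is $O(h_d^{\min(\gamma,2)})$. In the third it is $O(\min(h_d^2\delta^\theta,h_d^{1+\theta}\delta))$, because $\nabla^2g$ is $\theta$-Hölder.

A profile is therefore determined to accuracy $O(\epsilon)$ by its group, these slopes to precisions $\epsilon/h_j$, and its value at zero to precision $\epsilon$. The $j$th slope takes $O(\epsilon^{-(1-s-t_j)_+})$ values. The value at zero is $O(h_d)$ and lies within $O(\delta)$ of $g(a^0)+h_d\mathbb Z$. It thus takes $O(\min(\delta,h_d)/\epsilon)$ values. Multiply these counts. ■

Suppose a continuous, coordinatewise nondecreasing path leads from $t=0$ to $(1,\dots,1)$, and that each of its points has an admissible $s$ with $E_s(t)\le e$. Round it to a sequence of $dL$ splits, keeping $h_d\asymp\epsilon^\tau$.

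We assign trees to cells from the bottom level upward. A cell that misses the graph receives its correct label, and any other bottom cell receives the label 0. At each higher level, choose one representative from each class of Lemma 1. Form the tree that performs the next split and continues with the trees of the representative's two children. Assign this tree to the whole class.

By induction, a tree assigned $i$ levels above the bottom errs only within vertical distance $O((i+1)\epsilon)$ of the graph. The root tree has error $O(L\epsilon)$ and $O(L\epsilon^{-e})$ distinct subtrees. After rescaling $\epsilon$, it remains to exhibit three paths.

*1) The diagonal path.* Let $\tau^*=\max(1/\gamma,d/(2d-1))$. For $\tau\le\tau^*$ use $E_1=k\tau$. Afterwards use $E_0=d(1-\tau)\le k\tau^*$. This gives $e=\max(k/\gamma,\rho_0)$, and the splits can be taken in cyclic order.

*2) A path for (4).* Raise all entries to $u$, using $E_1\le ku$. Next raise $q$ entries to 1, using $E_{1-u}\le pu+q(1-u)$. Finally raise the others to 1, using $E_b\le p(1-u)+qb$. The last two choices are admissible because $(1+\theta)u+(1-u)\ge1$ and $2u+\theta b=1$. Thus $e$ is the value in (4).

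*3) A path for (5).* We may assume $q\ge2$, since for $q=1$ the value in (5) exceeds $\frac d2-\frac14$. Raise $p$ entries to $U$ and the other $q-1$ to $U/(1+\theta)$, using $s=1$. Then raise all entries to 1, using the admissible choice $s=1-U$. The two stages are bounded by the first and second expressions in (5), respectively. ■

### C. Proof of Theorem 2: Lower Bound

The class $\Sigma(\gamma,c_1)$ contains $\exp(c\epsilon^{-k/\gamma})$ functions at pairwise $L^1$ distance greater than $2\epsilon$ [17]. They require different trees, so (2) gives $N(\epsilon)\gtrapprox\epsilon^{-k/\gamma}$. This settles $\gamma\le2-1/d$.

For the rest we may assume $\gamma>2$ and $\gamma\ne3$. Indeed, the boundary constructed below is arbitrarily close in $C^\gamma$ to an affine function, so it also belongs to any given class of smoothness in $(1,\gamma)$. The case $\gamma=3$ then follows from $\gamma=4$. The range $(2-1/d,2]$ follows from $\gamma=2+\theta$ with $\theta$ small. For such $\theta$, (3) equals $\rho_0$, because as $\theta\to0$ we have $r_q\to0$ and $(p-q)r'_q\to(p-q)/(4p-2)<\frac14$.

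#### 1) A random boundary

Fix $0<\zeta<1/3$ and put $\nu=\gamma+\zeta$, taking $\nu<3$ if $\gamma<3$. Let $\xi_1,\dots,\xi_d$ be independent centered Matérn Gaussian fields of index $\nu$ on $\mathbb R^k$. Their paths are locally $C^\gamma$, and their Cameron–Martin space $\mathcal H$ is the Sobolev space $H^{\nu+k/2}$, with an equivalent norm [18]. We use two standard facts.

- For a smooth, compactly supported $\Psi$, the functions $h^\nu\Psi((\cdot-y)/h)$, $0<h\le1$, have bounded $\mathcal H$-norm.
- Condition a field $\xi$ on finitely many values. Let $\psi_1,\dots,\psi_m\in\mathcal H$ be linearly independent, have norm $O(1)$, and vanish at the conditioning points. Then $\xi=\xi^\perp+\sum\omega_i\psi_i$, where $\omega$ is Gaussian and independent of $\xi^\perp$. Its inverse covariance is the Gram matrix of the $\psi_i$, so its density is $O(1)$.

Write $x^{-i}$ for $x$ with its $i$th coordinate deleted, and define

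$$F(x)=x^d-\frac14-\frac1{2k}\sum_{j\le k}x^j+\sum_{i=1}^d\xi_i(x^{-i}).$$

Let $\Omega$ be the event that every $\xi_i$ has $C^\gamma$ norm at most $\beta$ on $[-4d,4d]^k$. Here $\beta$ is a sufficiently small constant, and the fields are scaled so that $\mathbb P(\Omega)>0$.

On $\Omega$, the equation $F=0$ can be solved for any one coordinate as a function of the others on $[0,1]^k$. The solution is within $O(\beta)$ of an affine function in $C^\gamma$. Solving for $x^d$ defines $g\in\Sigma(\gamma,c_1)$.

#### 2) Collisions

Fix a coordinate $i$, write $x=(y,z)$ with $z=x^i$, and write the surface as $z=\varphi(y)$. Fix $t\in([0,2]\cap L^{-1}\mathbb Z)^k$ with $\tau\le1$, and a power of two $\mu\asymp L^{-d-1}$. Tile $[0,1]^k$ by boxes with sides $h_j=\mu\epsilon^{t_j}$.

Two boxes $B$ and $B+v$ *collide* if, for some $v_0\in\epsilon^\tau\mathbb Z$, the function

$$D(y)=\varphi(y+v)-\varphi(y)-v_0$$

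has mean absolute value at most $2\epsilon^{1+2\zeta}$ on $B$. Let $Z_{i,t}$ be the fraction of ordered pairs of boxes that collide, including pairs with $v=0$. Define

$$W_s(t)=\begin{cases}\infty&\text{if }(\gamma-1)\tau+\max(s,\tau)<1,\\ 0&\text{otherwise, if }\gamma<3\text{ and }s>\tau,\\ \sum_{j\le j'}(1-t_j-t_{j'}-\theta s)_+&\text{in all other cases,}\end{cases}$$

and put $E(t)=\inf_{0\le s\le1}[E_s(t)+W_s(t)]$. Note that $W_1=0$, so $E(t)\le E_1(t)\le k$.

**Lemma 2** $\ \mathbb E[Z_{i,t}\mathbb I_\Omega]\lessapprox\epsilon^{E(t)-d^2\zeta}$.

*Proof:* Condition on all fields except $\xi=\xi_i$, and write $F=F_0(y,z)+\xi(y)$. Then $\varphi(y)$ is a function of $\xi(y)$. Consequently, on $\Omega$,

$$|D(y)|\le e\ \text{ confines }\xi(y+v)\text{ to an interval of length }O(e)\text{ determined by }\xi(y).\tag{6}$$

The fraction of pairs with $|v|_\infty\le\epsilon^s$ is $O(\epsilon^{\sum\min(t_j,s)})$. Taking $s=1$ disposes of the pairs with $|v|_\infty\le\epsilon$.

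For the other pairs write $\delta=|v|_\infty=\epsilon^s$. A collision forces $|v_0|\lesssim\delta$, which leaves $O(1+\delta\epsilon^{-\tau})$ values of $v_0$. Observe that $(1+\delta\epsilon^{-\tau})\epsilon/\delta\asymp\epsilon^{1-\max(s,\tau)}$. Summing over the $O(L)$ dyadic ranges of $\delta$, it suffices to show for fixed $B,v,v_0$ that

$$\mathbb P(\Omega,\text{ collision})\lessapprox\begin{cases}\epsilon^d&\text{if }W_s=\infty,\\ (\epsilon/\delta)\,\epsilon^{\sum_j(1-s-t_j)_++W_s-d^2\zeta}&\text{if }W_s<\infty.\end{cases}\tag{7}$$

Let $h=\mu\epsilon^\tau$ be the longest side of $B$.

*Case $W_s=\infty$.* Put $K=\lceil d/\zeta\rceil$ and $h'=h/(2K)$. Cut the longest side of $B$ to form $2K$ equal slabs, and choose independent uniform points $y_1,\dots,y_K$ in alternate slabs. If the boxes collide, Markov's inequality shows that with probability at least $2^{-K}$,

$$|D(y_l)|\le8K\epsilon^{1+2\zeta}\quad\text{for every }l.$$

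It is therefore enough to bound the probability of these inequalities for fixed points.

The component of $v$ along the longest side is a multiple of $h$. Hence the pairs $\{y_l,y_l+v\}$ are at mutual distance at least $h'$. Let $\chi$ be a smooth bump supported in the open unit ball, with $\chi(0)=1$. The function

$$\psi(y)=h'^{\,\nu}\,\chi\Big(\frac{y-y_l-v}{h'}\Big)\frac{\langle y-y_l,v\rangle}{|v|\max(h',|v|)}\tag{8}$$

has bounded $\mathcal H$-norm and vanishes at all $2K$ points except $y_l+v$. There its value is $h'^{\,\nu-1}\min(h',|v|)\gtrapprox\epsilon^{1+\zeta}$, because $W_s=\infty$.

Reveal all the $\xi(y_l)$, and then the $\xi(y_l+v)$ one at a time. By (6), each inequality has conditional probability $\lessapprox\epsilon^\zeta$. The product is $\lessapprox\epsilon^d$.

*Case $W_s<\infty$.* Let $y_-$ be a corner of $B$ and $y_+=y_-+v$. If $s\le\tau$, then $h^\gamma\le\epsilon$. On $B$, the function $D$ is then within $O(\epsilon)$ of its Taylor polynomial at $y_-$ of degree $\lceil\gamma\rceil-1$. If $s>\tau$, then $\delta h^{\gamma-1}\le\epsilon$. Since $\|D+v_0\|_{C^{\gamma-1}}\lesssim\delta$, the same conclusion holds with degree $\lceil\gamma\rceil-2$.

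By equivalence of norms on polynomials of bounded degree, a collision implies

$$|\partial^\alpha D(y_-)|\lesssim\epsilon\prod_jh_j^{-\alpha_j}\lessapprox\epsilon^{1-\alpha\cdot t}.\tag{9}$$

This holds for $|\alpha|\le1$. It also holds for $|\alpha|=2$, unless $\gamma<3$ and $s>\tau$.

The condition with $\alpha=0$ has probability $O(\epsilon/\delta)$, by (6) and by (8) with $h'=1$. Now condition on values of $\xi(y_\pm)$ compatible with $\Omega$. This fixes $\varphi(y_\pm)$. Implicit differentiation gives

$$\nabla\varphi(y_\pm)=c_\pm\nabla\xi(y_\pm)+\text{const},\qquad\nabla^2\varphi(y_\pm)=c_\pm\nabla^2\xi(y_\pm)+Q_\pm(\nabla\xi(y_\pm)),\tag{10}$$

where $c_\pm=-1/\partial_zF_0(y_\pm,\varphi(y_\pm))$. Since $\nabla^2F_0=O(\beta)$, we have $|c_\pm|\asymp1$ and $c_+-c_-=O(\beta\delta)$. The $Q_\pm$ are fixed quadratic maps with coefficients $O(\beta)$.

We next construct perturbations that control the derivatives in (9) separately. Move the origin so that $y_\pm=\pm v/2$. For $1\le|\alpha|\le2$, let $P_\alpha$ be the homogeneous polynomial of degree $|\alpha|+1$ that vanishes on $v^\perp$ and satisfies $v\cdot\nabla P_\alpha=\delta y^\alpha/\alpha!$. Its coefficients are bounded. Using its parity, subtract a constant or a multiple of $\langle v,y\rangle$ so that it vanishes at $y_\pm$. Integration along the segment between these points gives

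$$\partial^{\alpha'}P_\alpha(y_+)-\partial^{\alpha'}P_\alpha(y_-)=\delta\,\mathbb I_{\{\alpha=\alpha'\}},\qquad1\le|\alpha'|\le2.$$

If $|\alpha|=1$ or $\gamma>3$, let $\psi_\alpha$ be $P_\alpha$ times a fixed smooth cutoff, and put $\sigma_\alpha=\delta$. Otherwise let $\psi_\alpha$ be $\delta^{\nu-3}P_\alpha$ times a cutoff at scale $\delta$, and put $\sigma_\alpha=\delta^{\nu-2}$. The cutoffs equal 1 near $y_\pm$. In both cases

$$\|\psi_\alpha\|_{\mathcal H}=O(1),\quad\sigma_\alpha\ge\delta,\quad\nabla\psi_\alpha(y_\pm)=O(\delta),\quad\nabla^2\psi_\alpha(y_\pm)=O(1).$$

Let $\mathcal A$ be any set of indices of order one or two covered by (9), and write $\xi=\xi^\perp+\sum_{\mathcal A}\omega_\alpha\psi_\alpha$. Given $\xi^\perp$, the set of $\omega$ for which $\Omega$ holds is convex. On that set, (10) gives

$$\frac{\partial}{\partial\omega_\alpha}\partial^{\alpha'}D(y_-)=c_-\sigma_\alpha\mathbb I_{\{\alpha=\alpha'\}}+O(\beta\delta).$$

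For small $\beta$, the map $\omega\mapsto(\partial^\alpha D(y_-)/(c_-\sigma_\alpha))_{\alpha\in\mathcal A}$ thus has derivative within $\frac12$ of the identity. It is injective and its inverse is 2-Lipschitz. Since $\omega$ has bounded density, the conditions (9) have conditional probability $\lessapprox\prod_{\mathcal A}\epsilon^{1-\alpha\cdot t}/\sigma_\alpha$.

Choose for $\mathcal A$ the indices whose factors are less than 1. There are fewer than $d^2$ indices of order two, and each has $\sigma_\alpha\ge\epsilon^{\theta s+\zeta}$. This proves (7). ■

#### 3) Unavoidable shapes

The *type* of a cell with sides $\epsilon^{t_0}\ge\epsilon^{t_1}\ge\dots\ge\epsilon^{t_k}$ is $t=(t_1,\dots,t_k)$. One longest side is thus omitted.

**Lemma 3** *Every sequence of dyadic splits leading from $[0,1]^d$ to a cube of side $\epsilon^2$ passes through a type with $\tau\le1$ and $E(t)\ge\rho-O(1/L)$. For the cyclic sequence, $\rho$ may be replaced by $\rho_0$.*

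*Proof:* Put

$$E^+=\min_{\max(1/2,\tau)\le s\le1}E_s,\qquad E^-=\inf_{0\le s\le1/2}(E_s+W_s).$$

If $\frac12\le s\le\tau$, then $E_s\ge E_{1/2}$ and $W_{1/2}=0$. Hence $E\ge\min(E^+,E^-)$. We will show that

$$\max(E^+(t),E^-(t))\ge\rho\quad\text{whenever }\tau\le1.\tag{11}$$

This implies the first claim. Indeed, $E^-\ge d/2$ at the root, while $E^-=0$ when $\tau$ reaches 1. At the first type with $E^-<\rho$, (11) gives $E^+\ge\rho$. Since $E^+$ is Lipschitz in $t$, the preceding type has $E^-\ge\rho$ and $E^+\ge\rho-O(1/L)$.

To prove (11) we repeatedly use

$$\max\{m,\ d(1-m/k)\}\ge\rho_0\quad\text{for all real }m.\tag{12}$$

Suppose first that $\tau\ge\frac12$, and let $m=\sum\min(t_j,1)\ge k\tau$. Then $E^-\ge d-m-\tau\ge d(1-m/k)$. On $[\tau,1]$ the function $s\mapsto E_s$ is concave, with endpoint values $1+(d-2)\tau\ge d/2$ and $m$. So $E^+\ge\min(d/2,m)$, and (12) applies. The same bounds prove the cyclic claim, at a cube with $\tau=d/(2d-1)+O(1/L)$.

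Now suppose $\tau<\frac12$. Fix $a,b\in[0,\frac12]$ with $W_b<\infty$, and write $[x]_a$ for $x$ clipped to $[a,1-a]$. We must show that one of

$$e^+=E_{1-a}=a+\sum_j[t_j]_a,\qquad e^-=E_b+W_b=1-\max(b,\tau)+\sum_j(1-[t_j]_b)+W_b$$

is at least $\rho$.

*Case $b\le a$.* Let $q$ entries exceed $1-a$, and put $p=d-q\ge2$. Let $u$ be the mean of $[t_j]_a$ over the other $p-1$ entries. Then $u\ge\max(a,\tau)$, and

$$e^+=(p-1)u+q-(q-1)a,\qquad e^-\ge p(1-u)+qb+W_b.$$

If $q=0$, apply (12). If $q\ge1$ and $u\ge\frac12$, then $e^+\ge d/2$. Otherwise put $r=\frac12-u>0$. Since $a\le u$,

$$e^+\ge\tfrac d2-(p-q)r,\tag{13}$$

so we may assume $q<p$. We claim that

$$qb+W_b\ge2r\min\Big\{\frac q\theta,\binom p2\Big\}.$$

If $W_b$ is given by its third clause, Jensen's inequality over the pairs $j\le j'$ from those $p-1$ entries gives $W_b\ge\binom p2(2r-\theta b)_+$, and the claim follows. If it is given by its second clause, then $\tau<b\le u$. Hence $1\le(1+\theta)\tau+b\le2u+\theta b$, so $\theta b\ge2r$ and the claim follows again.

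If the minimum is $q/\theta$, then $e^-\ge\frac p2+(p+2q/\theta)r$. This bound increases with $r$, while (13) decreases. They meet at $r=r_q$, at the value in (4).

If the minimum is $\binom p2$, then $e^-\ge\frac p2+p^2r$. Either $e^-\ge d/2$, or $r<q/(2p^2)$. In the latter case (13) gives $e^+\ge\frac d2-\frac18>\rho_0$.

*Case $b>a$.* Put $U=1-b$, so that $e^+\ge\sum_j\min(t_j,U)$. Let $q-1$ entries be smaller than $b$. Let $m\le pU$ be the sum of $\min(t_j,U)$ over the other $p=d-q$ entries.

If $q=1$, then $e^+\ge m$ and $e^-\ge d-m-\tau\ge d(1-m/k)$, so (12) applies.

If $q\ge2$, then $\tau<b$ and $e^-=qU+p-m+W_b$. Moreover,

$$\sum_{t_j<b}t_j+W_b\ge\frac{q-1}{1+\theta}U.$$

For $\gamma<3$, this holds because finiteness of $W_b$ means $(1+\theta)\tau\ge U$. For $\gamma>3$, it follows from $t_j+(U-2t_j)_+\ge U/2$. We obtain

$$e^-\ge qU+p(1-U),\qquad\frac{e^++e^-}2\ge\frac12\Big(p+qU+\frac{q-1}{1+\theta}U\Big).$$

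If $q\ge p$, the first bound is at least $d/2$. Otherwise the first bound decreases with $U$ and the second increases. At $U=\frac12+r'_q$ both equal the value in (5). This proves (11). ■

#### 4) Counting subtrees

There are $O(L^k)$ pairs $(i,t)$. By Lemma 2, Markov's inequality and the Borel–Cantelli lemma, we can fix a realization in $\Omega$ such that

$$Z_{i,t}\le\epsilon^{E(t)-(d^2+1)\zeta}\quad\text{for all }i,t\text{ and all large }L.\tag{14}$$

Let $T$ be any DDT with error at most $\epsilon^{1+3\zeta}$ for the resulting $g$.

We first remove very deep splits without destroying the sharing. Attach an independent fair coin to each *distinct* subtree of $T$. Whenever a branch is about to split a side that already has length $\epsilon^2$, bypass that node and continue at the child chosen by its coin.

No subtree occurs twice on one branch, so the coins used on a branch are independent. Each dyadic cube of side $\epsilon^2$ therefore receives label 1 with probability equal to the fraction of it labeled 1 by $T$. The expected error grows by at most $O(\epsilon^2)$, the volume of the cubes that meet the graph. Fix coins for which the error is $O(\epsilon^{1+3\zeta})$.

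Prolong all branches, without changing labels, until the leaves are cubes of side $\epsilon^2$. If $T$ is cyclic, do this cyclically. Call the result $T'$. Up to translation, the restriction of $T'$ to one of its cells is determined by the cell's side lengths and one subtree of $T$. Cells with given side lengths thus display at most $\|T\|$ patterns.

There are $O(L^d)$ vectors of side lengths. By Lemma 3, one of them has a type with $\tau\le1$ and $E(t)\ge\rho-O(1/L)$, and its cells in $T'$ contain surface area $\gtrsim L^{-d}$ of the graph. Let their longest side have direction $i$ and length $H$. Cut each of these cells into $\mu^{-k}$ columns $B\times I$, where $|I|=H$ and $B$ is a box as in Lemma 2. We discard two kinds of columns.

- Discard a column if it does not contain the whole graph of $\varphi$ over its base. The surface inside such columns lies within $O(\mu H)$ of the planes $x^i\in H\mathbb Z$. Its area is $O(\mu)$, because the surface is also a Lipschitz graph over $k$ coordinates that include $x^i$.
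- Discard a column if its misclassified volume exceeds $\epsilon^{1+2\zeta}\lambda(B)$. The bases of these columns have total measure $O(\epsilon^\zeta)$.

The remaining columns have distinct bases, which form a fraction $\gtrsim L^{-d}$ of all boxes. They display at most $\mu^{-k}\|T\|$ patterns.

Suppose two of them, differing by the translation $(v,v_0)$, display the same pattern. After translation, the true sets in the two columns have symmetric difference of volume $\int_B|D|$. Both are within $\epsilon^{1+2\zeta}\lambda(B)$ of the common pattern, and $v_0\in H\mathbb Z\subset\epsilon^\tau\mathbb Z$. So the bases collide.

The Cauchy–Schwarz inequality now gives $Z_{i,t}\gtrsim L^{-2d}\mu^k/\|T\|$. Together with (14), this yields

$$\|T\|\gtrapprox\epsilon^{-\rho+(d^2+1)\zeta}.$$

For cyclic $T$ the same holds with $\rho_0$. Since $\zeta$ is arbitrarily small and $N$ is monotone, the theorem follows. ■

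### D. Proof of Corollary 1

Claim 1 is immediate for $\gamma\le2$. For $\gamma>2$,

$$2(p-q)r_q<\frac{d\theta}{2+\theta},\qquad2(p-q)r'_q\le\frac w2.$$

Both bounds are less than $(2+d\theta)/(2+\theta)=d-2k/(2+\theta)$. Since also $\rho_0>k/2$, we get $\rho>k/(2+\theta)\ge k/\gamma$.

For Claims 2 and 3, note that $r_q$ and $r'_q$ are nondecreasing in $\theta$. At $\theta=1$, a pair $(p,q)$ improves on $\rho_0$ exactly when

$$\max\Big\{\frac{q(p-q)}{2p+q},\ \frac{(q+1)(p-q)}{4p-q-1}\Big\}>\frac d{2d-1}.$$

For $q=1$ the left side is below $\frac12$. The other pairs with $d\le7$ are $(3,2),(4,2),(5,2),(4,3)$. They give $\frac13,\frac6{13},\frac9{17},\frac13$, all less than $\frac7{13}\le d/(2d-1)$. For $d\ge8$, the choice $q=2$ gives at least $(d-4)/(d-1)\ge\frac47>\frac8{15}\ge d/(2d-1)$.

Finally, if $q/d\to x\in[0,\frac12]$, then $r_q\to x/(4-2x)$ and $r'_q\to x/(8-10x)\le x/(4-2x)$. Therefore

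$$\frac\rho d\to\min_{0\le x\le1/2}\frac{1-x+x^2}{2-x}=2\sqrt3-3,$$

whose reciprocal is $1+2/\sqrt3$. ■

### E. Proof of Theorem 3

Theorem 2 provides trees $T_j$ with error at most $2^{-j}$ and $\ell(T_j)\lessapprox2^{j\rho}/n$ for $1\le j\le J$, where $2^J\asymp n^{1/(1+\rho)}$. We have $R(T_J)-R^*\le c_02^{-J}$, so Theorem 1 gives the upper bound for $\widetilde T_n$.

If $d\ge3$, then $\rho>1$ by Corollary 1 and its proof. Since $\pi(T_{j-1},T_j)\lesssim2^{-j}$, on the event of Theorem 1,

$$\Phi_n(T_J)\lessapprox\sum_{j\le J}\Big(\sqrt{2^{j(\rho-1)}/n}+2^{j\rho}/n\Big)\lesssim n^{-1/(1+\rho)}.$$

This gives the upper bound for $\widehat T_n$. For both rules the exceptional event contributes at most $2/n$.

For the lower bounds, take $X$ uniform and $Y=\mathbb I_{\{X\in G_g\}}$, so that excess risk equals error. By the preceding bounds and Markov's inequality for $\widehat R_n(T_J)$, the relevant penalized criterion at $T_J$ is $\lessapprox n^{-1/(1+\rho)}$ with probability at least $\frac12$, uniformly in $g$. Each penalty is at least $\|T\|/n$. On this event, the selected tree therefore has $\lessapprox n^{\rho/(1+\rho)}$ distinct subtrees.

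Fix $a>1/(1+\rho)$. For large $n$, Theorem 2 supplies a $g$ for which every such tree has error greater than $n^{-a}$. The expected excess risk is then at least $n^{-a}/2$. ■
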